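\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Optimal R\'enyi Differential Privacy of Moment-Preserving Synthetic Data Generation with Bounded Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that $n$ records in $[-1,1]^d$ have a covariance matrix whose eigenvalues are at least $\sigma\le 1/4$, and let $\alpha\ge2$ and $n\gtrsim\alpha d/\sigma$.
Miura et al.\ showed that one sample from the normal distribution with the same mean and covariance is $(\alpha,\ep)$-R\'enyi differentially private with $\ep=O(\alpha d^2/(\sigma^2n^2))$.
We determine how far this can be improved by changing the distribution.
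Among all generators that preserve both moments exactly and have outputs in the Euclidean ball of radius $R\sqrt d$, $R\ge3$, the optimal $\ep$ is $\Theta(\alpha(d+d^2/R^2)/(\sigma n^2))$.
For $R=3$, the improvement is thus of order $1/\sigma$.
We also show that a generator which sees only the two moments and $n$ must be tuned to $\sigma$ to obtain this gain.
For $d\ge2$, $R=3$, small $\sigma$ and $n\gtrsim\alpha d/\sigma^2$, such a generator can achieve order $\alpha d^2/(\lambda^2\log^2(e/\lambda)\,n^2)$ for all eigenvalue bounds $\lambda\in[\sigma,1]$ at once, and none can do better throughout $[\sigma,\sqrt\sigma]$.
\end{abstract}

\section{Introduction}

An organization that cannot share personal records may share synthetic ones instead.
A simple way to produce them is to compute the mean vector and covariance matrix of the data, draw independent records from a distribution with these moments, and publish only the draws.
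The usual route to differential privacy is to perturb the moments first.
This introduces an error that remains however many records are drawn.

Miura et al.~\cite{miura} proved that sampling from the normal distribution gives R\'enyi differential privacy~\cite{mironov} without such a perturbation.
For $n$ records in $[-1,1]^d$ whose covariance has minimum eigenvalue at least $\sigma$, their bound per synthetic record has order $\alpha d^2/(\sigma^2n^2)$.
The tight analysis of Gaussian sampling by Lev et al.~\cite{lev} has the same order.
A synthetic dataset as large as the original therefore calls for $n$ of order $d^2/\sigma^2$.

These results concern one distribution, and many others have the same two moments.
Consider one attribute with mean $0$ and small variance $\sigma$.
The Fisher information about the variance is $1/(2\sigma^2)$ in a normal sample.
It is only about $1/\sigma$ in a sample that equals $\pm1$ with total probability $\sigma$ and $0$ otherwise.
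This suggests that a generator can hide an outlier by occasionally producing one.
The difficulty is to do so in $d$ dimensions, where the directions of small variance depend on the data and must also be hidden.

In this paper, we find the optimal privacy up to constant factors.
All results assume $\alpha\ge2$ and $n\gtrsim\alpha d/\sigma$; the second condition is, up to a constant, that of~\cite{miura}.
\begin{itemize}
\item Let $\sigma\le1/4$ and $R\ge3$. For generators with exact moments and outputs of Euclidean norm at most $R\sqrt d$, the optimal $\ep$ has order $\alpha(d+d^2/R^2)/(\sigma n^2)$ (Theorem~\ref{thm:main}).
The lower bound allows the generator to read all records, while the construction uses only the two moments.
If $R\ge11\sqrt{\log(2d)}$, the outputs can be kept in $[-R,R]^d$ at the cost of logarithmic factors.
\item Let $d\ge2$ and let $\sigma$ be small. For generators that see only the moments and $n$, the lower bound $\alpha d^2/(\sigma n^2)$ holds even if the covariance is preserved only up to a constant factor and only a fourth moment is bounded (Theorem~\ref{thm:lower}(a)).
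\item No generator of this second kind improves the exponent $2$ at all eigenvalue levels at once. At some level $\lambda\in[\sigma,\sqrt\sigma]$, it gains at most a factor of order $\log^2(e/\lambda)$ over the normal distribution (Theorem~\ref{thm:lower}(b)).
If $n\gtrsim\alpha d/\sigma^2$, one generator attains this gain for all $\lambda\ge\sigma$ (Theorem~\ref{thm:adapt}).
\end{itemize}
Our generators are not close to normal, and their outputs may leave $[-1,1]^d$.
Some enlargement of the range is unavoidable for exact moments (Remark~\ref{rem:range}).
We do not optimize constants.

\section{Preliminaries}

This section fixes the model and collects the elementary tools used in the proofs.

\subsection{Notations}

We write $|x|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order.
The letters $c,C$ denote positive absolute constants that may change between occurrences; $c_\Lambda,C_\Lambda$ may depend on $\Lambda$.
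We set $\ell(x):=\log(e/x)$.

A dataset $D=\{x_1,\dots,x_n\}$ consists of records in $[-1,1]^d$. Its moments are
\[
\mu_D:=\frac1n\sum_i x_i,\qquad \Sigma_D:=\frac1n\sum_i(x_i-\mu_D)(x_i-\mu_D)^\top .
\]
As in~\cite{miura}, $\DD_\sigma$ is the set of datasets with $\Sigma_D\succeq\sigma I$.
Adding a record $x$ changes the mean by $(x-\mu_D)/(n+1)$ and adds $\frac n{n+1}(x-\mu_D)(x-\mu_D)^\top$ to the scatter matrix $n\Sigma_D$.
In particular, the scatter matrix never decreases.
Since $\|\Sigma_D\|_F\le\tr\Sigma_D\le d$, adding or replacing one record changes the moments by
\begin{equation}\label{eq:sens}
|\Delta\mu|\le4\sqrt d/n,\qquad\|\Delta\Sigma\|_F\le10d/n .
\end{equation}

For $N>k$, the {\bf cosine frame} $z_1,\dots,z_N\in\R^k$ is given by $(z_i)_j=\sqrt2\cos(\pi j(i-\frac12)/N)$.
Orthogonality of the discrete cosine transform gives $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=NI$. Also $\|z_i\|_\infty\le\sqrt2$.

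\subsection{Differential Privacy}

Let $F_\alpha(r):=r^\alpha-1-\alpha(r-1)\ge0$.
For finite measures $P\ll Q$, put $F_\alpha(P\|Q):=\int F_\alpha(dP/dQ)\,dQ$.
For probability measures, the {\bf R\'enyi divergence} is
\[
D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\bigl(1+F_\alpha(P\|Q)\bigr),
\]
and it is infinite if $P\not\ll Q$.
It is nondecreasing in $\alpha$, additive over products, and does not increase under post-processing.
For $\alpha\ge2$ we have $D_\alpha\le2F_\alpha/\alpha$, and $F_\alpha\le2\alpha D_\alpha$ whenever $\alpha D_\alpha\le1$.
We also use $\chi^2:=F_2$ and the Hellinger metric $H$, where $H^2=\int(\sqrt p-\sqrt q)^2$.
They satisfy $\mathrm{TV}^2\le H^2\le\chi^2$.

\begin{definition}
A {\bf generator} $\M$ assigns to a dataset $D$ a probability measure $\M(D)$ on $\R^d$.
The mechanism $\M^m$ outputs $m$ independent draws from $\M(D)$.
We set
\[
\ep_\alpha(\M;\sigma,n):=\sup D_\alpha(\M(D)\|\M(D')),
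\]
where the supremum is over ordered pairs of neighbors in $\DD_\sigma$.
Under the {\bf unbounded condition}, neighbors have sizes $n$ and $n+1$ and differ by the addition of a record.
Under the {\bf bounded condition}, they have size $n$ and differ by the replacement of a record.
\end{definition}

Thus, on these pairs, $\M^m$ satisfies $(\alpha,\ep)$-R\'enyi differential privacy (RDP) if and only if $m\,\ep_\alpha(\M;\sigma,n)\le\ep$.

\begin{lemma}\label{lem:div}
Let $\alpha\ge2$.
\begin{enumerate}
\item[(i)] $F_\alpha(e^u)\le\frac12\alpha^2u^2e^{\alpha|u|}$ for all $u\in\R$.
\item[(ii)] If $p,q>0$ and $\alpha|\sqrt p-\sqrt q|\le\sqrt q/4$, then $(p/q)^\alpha\le2$ and $qF_\alpha(p/q)\le C\alpha^2(\sqrt p-\sqrt q)^2$.
\item[(iii)] If $D_\alpha(P\|Q)\le\ep$ and $D_\alpha(Q\|P)\le\ep$, then $\ep\ge\min\{\alpha\chi^2(P\|Q)/8,\,1/\alpha\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function vanishes at $0$. Its derivative $\alpha(e^{\alpha u}-e^u)$ has absolute value at most $\alpha^2|u|e^{\alpha|u|}$.

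(ii) Put $x=\sqrt{p/q}-1$, so $|x|\le1/(4\alpha)$.
Then $(p/q)^\alpha\le e^{1/2}$ and $|\log(p/q)|\le4|x|\le1/\alpha$. Apply (i).

(iii) For $r\ge1$ we have $F_\alpha(r)\ge\frac12\alpha(\alpha-1)(r-1)^2$. Hence
\[
\chi^2(P\|Q)\le\int_{p>q}\frac{(p-q)^2}q+\int_{q>p}\frac{(p-q)^2}p\le\frac{4(e^{(\alpha-1)\ep}-1)}{\alpha(\alpha-1)} .
\]
If $\ep\le1/\alpha$, the right side is at most $8\ep/\alpha$. \qed
\end{proof}

\subsection{Moment-Preserving Synthetic Data Generation}

\begin{definition}
Let $y\sim\M(D)$. The generator $\M$
\begin{itemize}
\item is {\bf statistics-based} if $\M(D)$ depends only on $\mu_D$, $\Sigma_D$ and the size of $D$;
\item has {\bf range} $R$ if $|y|\le R\sqrt d$ almost surely for every $D$;
\item is {\bf exact} on $\DD_\sigma$ if $y$ has mean $\mu_D$ and covariance $\Sigma_D$ for every $D\in\DD_\sigma$;
\item is {\bf $\Lambda$-faithful} on $\DD_\sigma$ if, for every $D\in\DD_\sigma$,
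\[
\Lambda^{-1}\Sigma_D\preceq\E(y-\mu_D)(y-\mu_D)^\top\preceq\Lambda\Sigma_D,\qquad\E|y|^4\le\Lambda d^2 .
\]
\end{itemize}
\end{definition}

The bounds of~\cite{miura} are proved for $\mathcal N(\mu_D,\Sigma_D)$, which is statistics-based, exact and $3$-faithful.
That paper then clips the sample to the cube, which keeps the privacy bound but changes the moments.
An exact generator of range $R\ge1$ is $R^2$-faithful.

\begin{remark}\label{rem:range}
Range $1$ is incompatible with exactness.
Let $D$ consist of equally many copies of each vertex of the cube, so that $D$ and $D\cup\{0\}$ lie in $\DD_{1/2}$.
An exact generator of range $1$ has $|y|^2=d$ almost surely on $D$, but not on $D\cup\{0\}$.
Its R\'enyi divergence on this pair is infinite.
\end{remark}

\subsection{Properties of Symmetric Matrices}

Scalar functions act on symmetric matrices through their eigenvalues. The next fact is standard.

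\begin{lemma}\label{lem:lip}
Let $(f_j)_j$ be an $L$-Lipschitz map from an interval to a Euclidean space.
If the symmetric matrices $A,A'$ have their eigenvalues in that interval, then
$\sum_j\|f_j(A)-f_j(A')\|_F^2\le L^2\|A-A'\|_F^2$.
\end{lemma}
\begin{proof}
Take orthonormal eigenbases with eigenpairs $(x_i,u_i)$ and $(x'_k,u'_k)$.
For every $f$, including the identity,
$\|f(A)-f(A')\|_F^2=\sum_{i,k}(f(x_i)-f(x'_k))^2(u_i\cdot u'_k)^2$. \qed
\end{proof}

We apply this to partitions of unity built from
\[
\omega(x):=\cos(\pi x/2)\ \text{ for }|x|\le1,\qquad\omega(x):=0\ \text{ otherwise}.
\]
For an integer $J\ge0$, the curve $v\mapsto(\omega(v-j))_{j=0}^J$, $v\in[0,J]$, lies on the unit sphere and is $(\pi/2)$-Lipschitz.

\section{Main Theorems}\label{sec:main}

We state the results under the unbounded condition first.
The first theorem gives the optimal privacy when the eigenvalue bound is known.

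\begin{theorem}\label{thm:main}
Let $d\ge1$, $0<\sigma\le1/4$, $R\ge3$, $\alpha\ge2$ and $n\ge C\alpha d/\sigma$.
\begin{enumerate}
\item[(a)] Every generator of range $R$ that is exact on $\DD_\sigma$ satisfies
\[
\ep_\alpha(\M;\sigma,n)\ge\frac{c\,\alpha}{\sigma n^2}\Bigl(d+\frac{d^2}{R^2}\Bigr).
\]
\item[(b)] There is a statistics-based generator of range $R$, exact on $\DD_\sigma$, with
\[
\ep_\alpha(\M;\sigma,n)\le\frac{C\alpha}{\sigma n^2}\Bigl(d+\frac{d^2}{R^2}\Bigr).
\]
\item[(c)] If $R\ge11\sqrt{\log(2d)}$, there is a statistics-based generator with outputs in $[-R,R]^d$, exact on $\DD_\sigma$, with
\[
\ep_\alpha(\M;\sigma,n)\le\frac{C\alpha}{\sigma n^2}\Bigl(d+\frac{d^2\log(2d)\,\ell(\sigma)}{R^2}\Bigr).
\]
\end{enumerate}
The generators in (b) and (c) depend only on $d,\sigma,R$. Their divergence bounds also hold for neighbors outside $\DD_\sigma$.
\end{theorem}

For statistics-based generators, a lower bound holds without exactness or a bounded range.
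Moreover, their guarantees at different eigenvalue levels constrain each other.

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge1$, $d\ge2$, $0<\sigma\le c_\Lambda$, $\alpha\ge2$ and $n\ge C_\Lambda\alpha d/\sigma$.
Let $\M$ be statistics-based and $\Lambda$-faithful on $\DD_\sigma$. Then
\begin{enumerate}
\item[(a)] $\displaystyle\ep_\alpha(\M;\sigma,n)\ge\frac{c_\Lambda\,\alpha d^2}{\sigma n^2}$;
\item[(b)] $\displaystyle\ep_\alpha(\M;\lambda,n)\ge\frac{c_\Lambda\,\alpha d^2}{\lambda^2\ell(\lambda)^2n^2}$ for some $\lambda\in[\sigma,\sqrt\sigma]$.
\end{enumerate}
\end{theorem}

The logarithmic factor in (b) is sharp.

\begin{theorem}\label{thm:adapt}
Let $d\ge1$ and $0<\sigma\le1$.
There is a statistics-based generator of range $3$, exact on $\DD_\sigma$, such that for $\alpha\ge2$ and $n\ge C\alpha d/\sigma^2$,
\[
\ep_\alpha(\M;\lambda,n)\le\frac{C\alpha d^2}{\lambda^2\ell(\lambda)^2n^2}\qquad\text{for all }\lambda\in[\sigma,1].
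\]
\end{theorem}

\begin{corollary}\label{cor:bounded}
Theorems~\ref{thm:main}--\ref{thm:adapt} also hold under the bounded condition.
\end{corollary}

\section{Proofs of the Main Theorems}

Both upper bounds rest on the following proposition.
Call $(\mu,B)$ {\bf admissible} if $\mu\in[-1,1]^d$, $B\succeq0$ and $B_{ii}\le1$ for all $i$.

\begin{proposition}\label{prop:core}
Let $0<s\le1$, and consider either of the following cases:
\begin{align*}
&\text{ball:}&&\|y\|:=|y|/\sqrt d,&&R\ge3,&&\kappa:=1;\\
&\text{cube:}&&\|y\|:=\|y\|_\infty,&&R\ge11\sqrt{\log(2d)},&&\kappa:=\log(2d)\,\ell(s).
\end{align*}
For each admissible $(\mu,B)$ there is a distribution $Q_s(\mu,B)$ on $\{\|y\|\le R\}$ with mean $\mu$ and covariance $B+sI$, such that
\[
D_\alpha\bigl(Q_s(\mu,B)\,\|\,Q_s(\mu',B')\bigr)\le\frac{C\alpha}s\Bigl(|\mu-\mu'|^2+\frac\kappa{R^2}\|B-B'\|_F^2\Bigr)
\]
whenever $\alpha\ge2$ and $\alpha(|\mu-\mu'|+\|B-B'\|_F)\le cs$.
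\end{proposition}

The construction has two steps.
First, we split the covariance into pieces according to the size of its eigenvalues (Lemma~\ref{lem:split}).
Second, we realize each piece by a vector of norm $R/2$ that is used only with a probability proportional to the size of the piece.
Small pieces are the most sensitive in relative terms, but they are rarely used, and Lemma~\ref{lem:gauss} turns this into a privacy gain.
After deducing the upper bounds, we prove the lower bounds.

\subsection{Construction of the Generator}

For $A\succ0$, let $\gamma_A$ be the density of $\mathcal N(0,A)$ and put $M(A):=\int\|z\|^2\gamma_A(z)\,dz$.
We measure relative changes by $\eta(A,A'):=\|A'^{-1/2}AA'^{-1/2}-I\|_F$.

\begin{lemma}[Size-biased normal distributions]\label{lem:gauss}
If $\alpha\ge2$ and $\eta:=\eta(A,A')\le1/(16\alpha)$, then
\[
\int\|z\|^2F_\alpha(\gamma_A/\gamma_{A'})\,\gamma_{A'}\,dz\le C\alpha^2\eta^2M(A').
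\]
\end{lemma}
\begin{proof}
Assume $\eta>0$. Let $z\sim\gamma_{A'}$ and $U:=\log(\gamma_A/\gamma_{A'})(z)$.
Write the eigenvalues of $A'^{1/2}A^{-1}A'^{1/2}$ as $1-b_i$. Then $\sum_ib_i^2\le4\eta^2$.
For independent standard normal variables $g_i$,
\[
U=\frac12\sum_ib_i(g_i^2-1)+\frac12\sum_i\bigl(b_i+\log(1-b_i)\bigr).
\]
The second term has absolute value at most $2\eta^2$.
Since $\E e^{x(g_i^2-1)}\le e^{2x^2}$ for $|x|\le1/4$, we get $\E e^{\pm U/(4\eta)}\le e^{1/8+\eta/2}\le2$.
By Lemma~\ref{lem:div}(i), $2\alpha\le1/(8\eta)$ and $U^4\le C\eta^4e^{|U|/(8\eta)}$,
\[
\E F_\alpha(e^U)^2\le C\alpha^4\eta^4\,\E e^{|U|/(4\eta)}\le C\alpha^4\eta^4 .
\]
For any norm, a centered normal vector satisfies $(\E\|z\|^4)^{1/2}\le C\,\E\|z\|^2$ \cite[Corollary~3.2]{lt}.
The Cauchy--Schwarz inequality completes the proof. \qed
\end{proof}

\begin{lemma}[Splitting by eigenvalue scale]\label{lem:split}
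In the setting of Proposition~\ref{prop:core}, fix $\beta\in[s/4,s/2]$ and let $J:=\lceil\log_2(1/s)\rceil$.
To each admissible $B$ one can assign $A_0,\dots,A_J\succ0$ with the following properties, where primes refer to a second matrix $B'$ and $\eta_j:=\eta(A_j,A'_j)$.
\begin{enumerate}
\item[(i)] $\sum_jA_j=B+2\beta I$ and $\frac4{R^2}\sum_jM(A_j)\le\frac89$.
\item[(ii)] If $\|B-B'\|_F\le cs$, then
\[
\max_j\eta_j\le\frac Cs\|B-B'\|_F,\qquad\sum_jM(A'_j)\,\eta_j^2\le\frac{C\kappa}s\|B-B'\|_F^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Definition of the pieces.}
Put $t_j:=2^{-j}$, so that $s/2<t_J\le s$.
For $x\ge s/4$, let $v(x)$ be the point of $[0,J]$ nearest to $\log_2(1/x)$, and set
\[
\varphi_j(x):=\omega(v(x)-j),\qquad\psi_j(x):=\sqrt x\,\varphi_j(x).
\]
If $\varphi_j(x)\ne0$, then $x\ge t_j/4$, and also $x\le2t_j$ unless $j=0$.
Let $\Phi_j:=\varphi_j(B+\beta I)$ and $G_j:=\psi_j(B+\beta I)$.
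Since $\sum_j\varphi_j^2=1$, we have $\sum_jG_j^2=B+\beta I$ and $\sum_j\|\Phi_j\|_F^2=d$.
Define
\[
w_j:=t_j+\frac{t_J}{t_j}+\frac1{J+1},\qquad
\theta:=\frac\beta{1+\sum_jw_j},\qquad
a_j:=\theta\Bigl(\frac{\|\Phi_j\|_F^2}d+w_j\Bigr),
\]
and $A_j:=G_j^2+a_jI$.
Then $\sum_ja_j=\beta$, which proves the identity in (i).
Since $\sum_jw_j\le5$ and $\beta\le t_J$,
\begin{equation}\label{eq:floor}
s/24\le\theta\le t_j,\qquad a_j\le t_j,\qquad t_ja_j\ge\theta t_J\ge s^2/48 .
\end{equation}

\emph{Sizes of the pieces.}
We prove the inequality in (i) together with
\begin{equation}\label{eq:mass}
M(A_j)\le C\kappa\,t_ja_j/\theta .
\end{equation}
In the ball case, $M(A_j)=\tr(G_j^2)/d+a_j$.
These numbers sum to at most $2$, which gives (i).
For $j\ge1$ we have $\tr(G_j^2)/d\le2t_j\|\Phi_j\|_F^2/d\le2t_ja_j/\theta$.
For $j=0$ we have $\tr(G_0^2)/d\le2\le2t_0a_0/\theta$, because $w_0\ge1$.
Finally $a_j\le t_ja_j/\theta$, so \eqref{eq:mass} holds.

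In the cube case, all diagonal entries of $A_j$ are at most $3t_j$; for $j=0$ this uses $G_0^2\preceq B+\beta I$.
Jensen's inequality and $\E e^{g^2/4}=\sqrt2$ for standard normal $g$ give $M(A_j)\le12t_j\log(2d)$.
Hence $\frac4{R^2}\sum_jM(A_j)\le\frac{96}{121}<\frac89$.
Also \eqref{eq:mass} follows from $a_j/\theta\ge1/(J+1)$ and $J+1\le2\ell(s)$.

\emph{Stability of the pieces.}
Let a dot denote $d/dx$.
Almost everywhere, $\sum_j\dot\varphi_j^2\le(\pi/(2x\log2))^2\le5.2/x^2$ and $\sum_j\varphi_j\dot\varphi_j=0$.
Thus $\sum_j\dot\psi_j^2=1/(4x)+x\sum_j\dot\varphi_j^2\le6/x$.
Only indices with $t_j\le4x$ contribute, so $\sum_j(t_j\dot\psi_j^2+t_j^2\dot\varphi_j^2)\le120$.
By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:energy}
E_j:=t_j\|G_j-G'_j\|_F^2+t_j^2\|\Phi_j-\Phi'_j\|_F^2
\quad\text{satisfies}\quad\sum_jE_j\le120\|B-B'\|_F^2 .
\end{equation}
Write $A_j=W_jW_j^\top$ with the $d\times2d$ matrix $W_j:=(G_j,\sqrt{a_j}\,I)$.
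The map $x\mapsto\sqrt{x^2+w_j}$ is $1$-Lipschitz and $\theta\le t_j$. Therefore $V:=W_j-W'_j$ satisfies
\[
\|V\|_F^2\le\|G_j-G'_j\|_F^2+\theta\|\Phi_j-\Phi'_j\|_F^2\le E_j/t_j .
\]
Now $A_j-A'_j=V(W'_j)^\top+W'_jV^\top+VV^\top$.
The matrix $(A'_j)^{-1/2}W'_j$ has operator norm $1$, and $A'_j\succeq a'_jI$. Hence
\[
\eta_j\le2\rho_j+\rho_j^2,\qquad\rho_j^2:=E_j/(t_ja'_j).
\]
By \eqref{eq:floor} and \eqref{eq:energy}, $\rho_j\le C\|B-B'\|_F/s\le1$.
So $\eta_j\le3\rho_j$, which is the first claim of (ii).
By \eqref{eq:mass}, $M(A'_j)\eta_j^2\le C\kappa E_j/\theta$.
Summing over $j$ gives the second. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:core}]
We let $Q_s(\mu,B)$ be the law of $X+Z$, where $X$ and $Z$ are independent, $X$ depends only on $\mu$, and $Z$ only on $B$.

\emph{The mean.}
Put $N:=\lceil2/s\rceil$.
Independently for each $i$, let $X_i$ be the average of $N$ independent variables that equal $\pm3/2$ with probabilities $(2+2\mu_i^2\pm3\mu_i)/9$ and $0$ with probability $(5-4\mu_i^2)/9$.
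Each such variable has mean $\mu_i$ and variance $1$.
Thus $X$ has mean $\mu$ and covariance $I/N$, and $\|X\|\le3/2\le R/2$.
The three probabilities are at least $7/72$ and are Lipschitz in $\mu_i$.
Lemma~\ref{lem:div}(ii), additivity and post-processing give
\[
D_\alpha(X\|X')\le C\alpha N|\mu-\mu'|^2\le C\alpha|\mu-\mu'|^2/s .
\]

\emph{The covariance.}
Apply Lemma~\ref{lem:split} with $\beta:=(s-1/N)/2$.
Let $\nu$ be the measure on pairs $(j,z)$ with density $\frac4{R^2}\|z\|^2\gamma_{A_j}(z)$.
Its total mass is $1-q$ for some $q\ge1/9$.
We complete it to a probability measure by giving mass $q$ to a symbol $\bot$.
Draw from this measure. Put $Z:=0$ on $\bot$ and $Z:=\frac R2z/\|z\|$ on $(j,z)$.
Then $\|Z\|\le R/2$, $\E Z=0$ by symmetry, and
\[
\E ZZ^\top=\sum_j\int zz^\top\gamma_{A_j}(z)\,dz=B+(s-1/N)I .
\]
So $X+Z$ has the required support and moments.

Let $T:=\frac4{R^2}\sum_jM(A'_j)\eta_j^2$.
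By Lemma~\ref{lem:split}(ii), $\alpha\max_j\eta_j$ is as small as we wish if the constant $c$ in the hypothesis is small.
Lemma~\ref{lem:gauss} then gives $F_\alpha(\nu\|\nu')\le C\alpha^2T$ and $F_2(\nu\|\nu')\le CT$.
By the Cauchy--Schwarz inequality,
\[
(q-q')^2\le F_2(\nu\|\nu')\le CT\le C\max_j\eta_j^2 .
\]
Since $q,q'\ge1/9$, Lemma~\ref{lem:div}(ii) applies and gives $q'F_\alpha(q/q')\le C\alpha^2T$.
Adding the two contributions, we obtain
\[
D_\alpha(Z\|Z')\le C\alpha T\le\frac{C\alpha\kappa}{R^2s}\|B-B'\|_F^2 .
\]
The proposition follows by adding the bounds for $X$ and $Z$. \qed
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[of Theorem~\ref{thm:main}(b) and (c)]
Let $\M(D):=Q_\sigma(\mu_D,(\Sigma_D-\sigma I)_+)$, where $x_+=\max\{x,0\}$.
The argument is admissible because $(\Sigma_D-\sigma I)_+\preceq\Sigma_D$.
On $\DD_\sigma$ the covariance of $\M(D)$ is $\Sigma_D$.
For any neighbors, the bounds follow from \eqref{eq:sens}, Lemma~\ref{lem:lip} for $x\mapsto(x-\sigma)_+$, and Proposition~\ref{prop:core}. \qed
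\end{proof}

To serve all levels at once, we choose the parameter $s$ at random.
Its law varies with the minimum eigenvalue only on a doubly logarithmic scale.

\begin{proof}[of Theorem~\ref{thm:adapt}]
\emph{Choice of $s$.}
For $x\in[\sigma,1]$, let $v(x):=\log_{5/4}\ell(x)$.
Put $K:=\lceil v(\sigma)\rceil$ and $s_k:=\exp(-(5/4)^{k+1})$ for $k=0,\dots,K$.
If $|v(x)-k|<1$, then $\ell(x)<(5/4)^{k+1}<\frac{25}{16}\ell(x)$, that is,
\begin{equation}\label{eq:active}
(x/e)^{25/16}<s_k<x/e .
\end{equation}
In particular, $\delta:=s_K$ satisfies $(\sigma/e)^2<\delta<\sigma/e$.
For $D\in\DD_\sigma$ with minimum eigenvalue $x$, set
\[
p_k:=(1-\delta)\,\omega(v(x)-k)^2+\frac\delta{K+1}.
\]

\emph{Exactness.}
The uniform part of $p_k$ may select an $s_k$ larger than $x$. To compensate, define
\[
g(a):=(1-\delta)a+\frac\delta{K+1}\sum_k\max\{a,s_k\},\qquad B_k:=\bigl(g^{-1}(\Sigma_D)-s_kI\bigr)_+ .
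\]
The function $g$ is an increasing bijection of $\R$ with a $2$-Lipschitz inverse, and $a\le g(a)\le a+\delta$ for $a\ge0$.
Hence $(x/e)I\preceq g^{-1}(\Sigma_D)\preceq\Sigma_D$, and $(\mu_D,B_k)$ is admissible.
Using the ball case with $R=3$, let
\[
\M(D):=\sum_kp_kQ_k,\qquad Q_k:=Q_{s_k}(\mu_D,B_k).
\]
Outside $\DD_\sigma$, let $\M$ output $0$.
Each $Q_k$ has mean $\mu_D$.
If $a$ is an eigenvalue of $g^{-1}(\Sigma_D)$, then $a>s_k$ whenever $\omega(v(x)-k)\neq0$, by \eqref{eq:active}.
Thus $\sum_kp_k\max\{a,s_k\}=g(a)$, and the covariance of $\M(D)$ is $\Sigma_D$.

\emph{Privacy.}
Let $D,D'\in\DD_\lambda$ be neighbors with minimum eigenvalues $x,x'\ge\lambda$.
By \eqref{eq:sens} and Weyl's inequality, $|x-x'|\le10d/n$.
Also $|dv/dx|\le C/(x\ell(x))$, and $x\ell(x)$ increases on $(0,1]$.
Since $\sqrt{p_k}$ is a $1$-Lipschitz function of $\omega(v(x)-k)$,
\begin{equation}\label{eq:weights}
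\sum_k\bigl(\sqrt{p_k}-\sqrt{p'_k}\bigr)^2\le\frac{Cd^2}{\lambda^2\ell(\lambda)^2n^2}.
\end{equation}
We have $K+1\le C\ell(\sigma)^2$, so $\sqrt{p'_k}\ge c\sigma/\ell(\sigma)$.
On the other hand, $|\sqrt{p_k}-\sqrt{p'_k}|\le Cd/(\sigma\ell(\sigma)n)$.
As $n\ge C\alpha d/\sigma^2$, Lemma~\ref{lem:div}(ii) applies to every pair $p_k,p'_k$.

By Lemma~\ref{lem:lip}, $\|B_k-B'_k\|_F\le20d/n$.
As $s_k\ge\delta\ge c\sigma^2$, Proposition~\ref{prop:core} applies and gives $D_\alpha(Q_k\|Q'_k)\le C\alpha d^2/(s_kn^2)\le1/\alpha$.
Hence $F_\alpha(Q_k\|Q'_k)\le C\alpha^2d^2/(s_kn^2)$.
Revealing $k$ cannot decrease the divergence, so
\begin{align*}
F_\alpha(\M(D)\|\M(D'))&\le\sum_kp'_kF_\alpha\Bigl(\frac{p_k}{p'_k}\Bigr)+\sum_kp'_k\Bigl(\frac{p_k}{p'_k}\Bigr)^\alpha F_\alpha(Q_k\|Q'_k)\\
&\le\frac{C\alpha^2d^2}{n^2}\Bigl(\frac1{\lambda^2\ell(\lambda)^2}+\sum_k\frac{p'_k}{s_k}\Bigr),
\end{align*}
where we used \eqref{eq:weights}.
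By \eqref{eq:active}, the last sum is at most $(e/\lambda)^{25/16}+1\le C/(\lambda\ell(\lambda))^2$.
The claim follows from $D_\alpha\le2F_\alpha/\alpha$. \qed
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Let $b:=\sigma(n+1)/n\le1/2$.
Let $D$ be the cosine frame of $n$ vectors in $\R^d$, multiplied by $\sqrt b$.
It lies in the cube and has mean $0$ and covariance $bI$.
For $x\in\{\pm1\}^d$, the dataset $D_x:=D\cup\{x\}$ lies in $\DD_\sigma$, because the scatter matrix does not decrease.
Put
\[
f_x(y):=\sum_ix_iy_i+\frac1{R^2}\sum_{i<j}x_ix_jy_iy_j,\qquad S:=f_x(x)=d+\frac{d(d-1)}{2R^2}.
\]
By exactness, $f_x$ has mean $0$ under $\M(D)$ and mean $S/(n+1)$ under $\M(D_x)$.
For uniformly random $x$ and $|y|^2\le R^2d$,
\[
\E_xf_x(y)^2=|y|^2+\frac1{R^4}\sum_{i<j}y_i^2y_j^2\le|y|^2+\frac{d-1}{2dR^4}|y|^4\le\frac Sd|y|^2 .
\]
Under $\M(D)$ we have $\E|y|^2=bd$. So some $x$ satisfies $\E_{\M(D)}f_x^2\le bS$.
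For this $x$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
\chi^2(\M(D_x)\|\M(D))\ge\frac{S^2/(n+1)^2}{bS}=\frac{Sn}{\sigma(n+1)^3}.
\end{equation}
Since $S\le d^2$ and $n\ge C\alpha d/\sigma$, the right side is at most $1/\alpha^2$.
Now apply Lemma~\ref{lem:div}(iii) and $S\ge\frac12(d+d^2/R^2)$. \qed
\end{proof}

For Theorem~\ref{thm:lower}, we use datasets that nearly satisfy a linear relation.
A faithful generator reveals a small tilt of this relation.
We then carry out the tilt by a short chain of neighbors: we loosen the relation, tilt it, and tighten it again.

Assume the hypotheses of that theorem.
Write a record as $(u,w)\in\R^{d_1}\times\R^{d_2}$, where $d_1=\lfloor d/2\rfloor\ge d/3$ and $d_2=d-d_1\ge d/2$.
Let $\bar w$ be the average of the coordinates of $w$, and let $\Pi$ be the orthogonal projection of $\R^{d_2}$ onto $\mathbf1^\perp$.
Fix $\xi\in\{\pm1\}^{d_1}$, to be chosen later.
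For $\sigma\le\lambda\le1/256$ and $0\le t\le1/(2d)$, define a linear map $L:\R^{d_1}\times\R^{d_2}\times\R\to\R^d$ by
\[
L(g_1,g_2,g_3)=(u,w),\qquad u=\frac{g_1}4,\qquad w=\frac{\Pi g_2}8+\Bigl(\sqrt{4\lambda/d_2}\;g_3+t\,\xi\cdot u\Bigr)\mathbf1 .
\]
Every row of $L$ has $\ell_1$-norm at most $\frac14+\frac18+\frac1{16}=\frac7{16}$.
With $\hat\xi:=(\xi,0)$ and $\zeta:=(0,\mathbf1)$,
\begin{equation}\label{eq:family}
\Sigma(\lambda,t):=LL^\top=\Sigma_*+\frac t{16}(\hat\xi\zeta^\top+\zeta\hat\xi^\top)+\Bigl(\frac{4\lambda}{d_2}+\frac{t^2d_1}{16}\Bigr)\zeta\zeta^\top,
\end{equation}
where $\Sigma_*$ does not depend on $\lambda,t,\xi$.
The minimum eigenvalue of $\Sigma(\lambda,0)$ is $4\lambda$.
The matrix $\Sigma(\lambda,t)$ arises from it by congruence with $I+t\zeta\hat\xi^\top$, whose inverse has norm at most $1+td/2\le5/4$.
Hence $\Sigma(\lambda,t)\succeq2\lambda I$.

\begin{lemma}[Realization by neighbors]\label{lem:real}
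Let $\Sigma=\Sigma(\lambda,t)$, $n\ge400d/\sigma$ and $\|v\|_\infty\le1/n$.
There are datasets of size $n$ and mean $0$ with covariances $\Sigma$ and $\Sigma+v\zeta^\top+\zeta v^\top$ that are joined by four neighboring steps inside $\DD_\lambda$.
\end{lemma}
\begin{proof}
The vectors $x:=(\zeta-nv)/2$ and $x':=(\zeta+nv)/2$ lie in the cube, and $2(x'x'^\top-xx^\top)=n(v\zeta^\top+\zeta v^\top)$.
Put $a:=L^\top\Sigma^{-1}x$. Then $La=x$ and $|a|^2=x^\top\Sigma^{-1}x\le d/(2\lambda)\le n/2$.
So there is $b\in[0,2/n]$ with $(I-baa^\top)^2=I-\frac2naa^\top$.
Take the cosine frame $z_1,\dots,z_{n-2}\in\R^{d+1}$ and set
\[
x_i:=\sqrt{\tfrac n{n-2}}\,L(I-baa^\top)z_i=\sqrt{\tfrac n{n-2}}\,\bigl(Lz_i-b(a\cdot z_i)x\bigr).
\]
We have $\|Lz_i\|_\infty\le7\sqrt2/16<0.62$ and $b|a\cdot z_i|\le2\sqrt{(d+1)/n}<0.13$, so $x_i$ lies in the cube.
These records have mean $0$ and scatter matrix $n\Sigma-2xx^\top$.
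Adjoining $\{x,-x\}$ or $\{x',-x'\}$ gives the two datasets.
To pass from one to the other, add $x'$, remove $x$, add $-x'$ and remove $-x$.
Each dataset on the way contains all $x_i$ and has at most $n+1$ records.
Its minimum eigenvalue is therefore at least $(2n\lambda-2d)/(n+1)\ge\lambda$. \qed
\end{proof}

Let $P(\lambda,t)$ be the output law of $\M$ on a dataset of size $n$, mean $0$ and covariance $\Sigma(\lambda,t)$.
Such a dataset exists by the lemma, and the choice does not matter because $\M$ is statistics-based.
Note that $P(\lambda,0)$ does not depend on $\xi$.

\begin{lemma}[A small tilt is visible]\label{lem:tilt}
There are $p>0$ and $A\ge1$, depending only on $\Lambda$, and a choice of $\xi$ such that $H(P(\sigma,0),P(\sigma,t_*))\ge p/2$ for $t_*:=A\sqrt\sigma/d$.
\end{lemma}
\begin{proof}
Let $(u,w)\sim P(\sigma,0)$, and let $\xi$ be uniform and independent of it. By faithfulness,
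\[
\E(\xi\cdot u)^2=\E|u|^2\ge\frac d{48\Lambda},\qquad\E(\xi\cdot u)^4\le3\E|u|^4\le3\Lambda d^2 .
\]
Put $a:=\sqrt{d/(96\Lambda)}$.
By the Paley--Zygmund inequality, $|\xi\cdot u|\ge a$ with probability at least $p:=1/(12\cdot48^2\Lambda^3)$.
Fix a $\xi$ for which this remains true.

Put $r:=\sqrt{32\Lambda\sigma/(pd)}$ and $t_*:=3r/a$.
This defines $A$, and $t_*\le1/(2d)$ because $\sigma\le c_\Lambda$.
The linear form $\bar w-t\,\xi\cdot u$ has variance $4\sigma/d_2\le8\sigma/d$ under $\Sigma(\sigma,t)$.
By faithfulness and Markov's inequality, its absolute value exceeds $r$ with probability at most $p/4$ under $P(\sigma,t)$.
We use this for $t=0$ and $t=t_*$.
The event $\{|\bar w-t_*\xi\cdot u|>r\}$ has probability at most $p/4$ under $P(\sigma,t_*)$.
It contains $\{|\xi\cdot u|\ge a,\ |\bar w|\le r\}$, so it has probability at least $3p/4$ under $P(\sigma,0)$.
Finally, $H\ge\mathrm{TV}$. \qed
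\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $h(\lambda)$ be the supremum of $H(\M(D),\M(D'))$ over neighbors in $\DD_\lambda$. It is nonincreasing in $\lambda$.
By \eqref{eq:family}, a change of $\lambda$ to $\lambda'$, or of $t$ to $t'$, adds $v\zeta^\top+\zeta v^\top$ to $\Sigma(\lambda,t)$, where
\[
v=\frac{2(\lambda'-\lambda)}{d_2}\,\zeta\qquad\text{or}\qquad v=\frac{t'-t}{16}\Bigl(\hat\xi+\frac{(t+t')d_1}2\,\zeta\Bigr),
\]
respectively.
By Lemma~\ref{lem:real}, increasing $\lambda$ by at most $d/(4n)$, or $t$ by at most $16/n$, moves $P(\lambda,t)$ by at most $4h(\lambda)$ in the metric $H$.

Let $\lambda_i:=2^i\sigma$, and let $k\ge0$ satisfy $\lambda_k\le1/256$. Follow the path
\[
(\sigma,0)\to(\lambda_k,0)\to(\lambda_k,t_*)\to(\sigma,t_*).
\]
Passing between $\lambda_i$ and $\lambda_{i+1}$ takes $\lceil4n\lambda_i/d\rceil\le5n\lambda_i/d$ moves.
The middle segment takes $\lceil nt_*/16\rceil\le nt_*$ moves.
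Lemma~\ref{lem:tilt} and the triangle inequality give
\begin{equation}\label{eq:master}
\frac p2\le\frac nd\Bigl(40\sum_{i<k}\lambda_ih(\lambda_i)+4A\sqrt\sigma\,h(\lambda_k)\Bigr).
\end{equation}
For $k=0$ this says
\begin{equation}\label{eq:hell}
h(\sigma)\ge c_\Lambda\,d/(n\sqrt\sigma).
\end{equation}
Next take $k=\lfloor\log_2(1/\sqrt\sigma)\rfloor$, so that $\sqrt\sigma/2<\lambda_k\le\sqrt\sigma\le1/256$.
Then \eqref{eq:master} gives $\sum_{i\le k}\lambda_ih(\lambda_i)\ge c_\Lambda d/n$.
Since $k+1\le2\ell(\lambda_i)$ for all $i\le k$, some $i\le k$ satisfies
\[
h(\lambda_i)\ge c_\Lambda\,d/(n\lambda_i\ell(\lambda_i)).
\]
The right sides of this inequality and of \eqref{eq:hell} are at most $1/\alpha$, by the assumption on $n$.
Lemma~\ref{lem:div}(iii) and $H^2\le\chi^2$ now give (a) and (b). \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:bounded}]
The upper bounds use the neighboring relation only through \eqref{eq:sens}, which covers replacement.
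For Theorem~\ref{thm:main}(a), let $D$ consist of the record $0$ and the cosine frame of $n-1$ vectors multiplied by $\sqrt{\sigma n/(n-1)}$.
Obtain $D_x$ by replacing that record $0$ with $x$.
The same proof gives \eqref{eq:chi} with right side $S/(\sigma n^2)$.
For Theorem~\ref{thm:lower}, the four steps in Lemma~\ref{lem:real} become two replacements. \qed
\end{proof}

\section{Evaluations}

We now express the bounds in terms of dataset sizes, under the unbounded condition.

\subsection{Equal Input and Output Sizes}

Let $R=3$ and $0<\ep\le1$.
Within the parameter range of Theorem~\ref{thm:main}, an exact generator for which $\M^n$ is $(\alpha,\ep)$-RDP exists if $n\ge C\alpha d^2/(\sigma\ep)$, and only if $n\ge c\alpha d^2/(\sigma\ep)$.
The corresponding order for the normal distribution is $\alpha d^2/(\sigma^2\ep)$.

Inequality~\eqref{eq:chi} is explicit and needs only $n>d$.
Together with $D_\alpha\ge\log(1+\chi^2)$, it gives Table~\ref{tab:adult} for the parameters that~\cite{miura} takes from the Adult dataset.
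Our theorems do not locate the optimum between the two rows.
In particular, we do not claim that our generator, with its unoptimized constants, improves on the first row at $\sigma=0.01$.

\begin{table}[t]
\centering
\caption{Bounds on $\ep$ for releasing $n$ records ($\alpha=4$, $d=6$, $\sigma=0.01$).}\label{tab:adult}
\begin{tabular}{l|c|c|c}\hline
$n$&$10^5$&$10^6$&$10^7$\\\hline\hline
Upper bound, normal distribution~\cite{miura}&$62.59$&$5.806$&$0.5764$\\\hline
Lower bound, exact generators of range $3$\ &\ $7.6\cdot10^{-3}$\ &\ $7.6\cdot10^{-4}$\ &\ $7.6\cdot10^{-5}$\\\hline
\end{tabular}
\end{table}

\subsection{Consequences for $(\ep,\delta)$-DP}

Let $0<\delta\le1/2$.
An $(\alpha,\ep)$-RDP mechanism is $(\ep+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP~\cite{mironov}.
Take $\alpha=1+2\log(1/\delta)$ and $R=3$ in Theorem~\ref{thm:main}(b).
If $n\ge Cd\log(1/\delta)/\sigma$, then $\M^m$ is $(1,\delta)$-DP for all
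\[
m\le\frac{c\,\sigma n^2}{d^2\log(1/\delta)} .
\]
Under the hypotheses of Theorem~\ref{thm:lower}, this is optimal up to the factor $\log(1/\delta)$ and a constant depending on $\Lambda$.
Indeed, let $p,q$ be the densities of $\M^m$ on two neighbors, and let $H$ be the Hellinger distance for one record.
Applying $(1,\delta)$-DP to the event $\{p>q\}$ gives
\[
(1-\delta)/e\le\int\min\{p,q\}\le\int\sqrt{pq}=(1-H^2/2)^m .
\]
Thus $mH^2\le C$, and \eqref{eq:hell} gives $m\le C_\Lambda\sigma n^2/d^2$.

\section{Related Work}

We compare our results with three lines of work.

\subsection{Privacy from the Randomness of Sampling}

The setting and the class $\DD_\sigma$ are due to Miura et al.~\cite{miura}.
Blocki et al.~\cite{blocki} had shown that Gaussian projections are private under an eigenvalue condition, and Alabi et al.~\cite{alabi} used Gaussian sampling to release stable covariance estimates.
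Lev et al.~\cite{lev} computed a tight R\'enyi curve for centered Gaussian samples.
Other analyses of privacy from sampling include~\cite{bsv,lin,neun}.
Pierquin et al.~\cite{pierquin} study how releasing only samples amplifies the privacy of an already private model.

These works analyze particular samplers. We optimize over all bounded samplers with the prescribed moments.

\subsection{Private Sampling from Normal Distributions}

Ghazi et al.~\cite{ghazi}, Iverson et al.~\cite{iverson} and Zare Moayedi et al.~\cite{moayedi} assume normally distributed input and ask for outputs close to the population in total variation.
The last work determines the input size needed for $m$ outputs up to logarithmic factors, with a privacy term $d\sqrt m/\ep$ for small $\delta$.
Its lower bound, like Theorem~\ref{thm:lower}, uses an unknown cross-covariance.
Gaucher et al.~\cite{gaucher} prove a lower bound for samplers correlated with an unknown subspace.

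In those problems accuracy is needed only on typical normal inputs, so influential records can be discarded.
In ours every record must contribute to the moments, and this produces the dependence on $\sigma$.

\subsection{Sources of the Techniques}

Inequality~\eqref{eq:chi} is an application of the Hammersley--Chapman--Robbins bound, which Nikolov and Tang~\cite{nt} used for unbiased private mean estimation.
For the Euclidean norm, size-biasing a normal vector and normalizing it gives the real version of the Scrooge ensemble~\cite{jrw}, also called the GAP measure~\cite{gap}.
Matsumoto~\cite{matsumoto} studied the least Fisher information needed to represent a family of density matrices as mixtures, and found it at one point of a one-parameter family.
Squared partitions of unity are a standard localization device, and costs of adaptation are familiar in statistics~\cite{bl}.

Privacy requires a single representation that is stable at every covariance and in every direction.
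Lemma~\ref{lem:split} supplies one.
To our knowledge, that lemma, the path inequality~\eqref{eq:master} and the rates in Section~\ref{sec:main} are new.

\section{Conclusion}

For $\alpha\ge2$, $\sigma\le1/4$ and $n\gtrsim\alpha d/\sigma$, we determined up to absolute constants the best R\'enyi differential privacy of an exact generator of range $R\ge3$.
At range $3$, the bound of Miura et al.\ can be improved by a factor of order $1/\sigma$ and no more.
For statistics-based generators that serve all eigenvalue levels at once, the attainable gain is a squared logarithm, in the sense of Theorems~\ref{thm:lower}(b) and~\ref{thm:adapt}.
It remains open to find the sharp constants, and to decide whether the rate $\alpha d^2/(\sigma n^2)$ is attainable in a cube $[-R,R]^d$ with $R$ independent of $d$.

\end{document}
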